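\documentclass[times,sort&compress,3p,12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools,mathrsfs,dsfont,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\OO}{\mathcal O}
\newcommand{\leqdef}{\vcentcolon=}
\newcommand{\rd}{{\rm d}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\e}{\varepsilon}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{On the sample size needed by a multivariate normal experiment\\ to simulate a hypergeometric experiment with many categories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sample of size $n$ is drawn without replacement from $N$ objects divided into $d+1$ categories. We ask how large $m$ must be for the corresponding multivariate normal experiment with sample size $m$, or for $m$ draws with replacement, to simulate the category counts of this sample, uniformly over all compositions of the population. Put $D=\min\{d+1,N\}$. When $n/N$ stays away from $1$ and $D(n/N)^2\to\infty$, we show that Le Cam's deficiency falls from $1$ to $0$ at an explicit sample size $m^\star$, which is of larger order than $N$. At a fixed sampling fraction, $m^\star\sim N(\log D)^2/\{4\log(N/n)\}$ for both experiments. If $D=N$ and $N^{1/2}\ll n\le N^{3/4}$, then $m^\star=N\log(n^2/N)$ for the normal experiment, and the multinomial experiment needs $1.409\ldots$ times as much. The lower bound is nonasymptotic and also applies to populations made of small categories of nearly equal sizes. Thus, in the regime considered, Ouimet's comparison of hypergeometric and normal experiments cannot be extended to all populations, even if the normal sample size is raised to any fixed multiple of $N$.
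\end{abstract}

\begin{keyword}
multivariate hypergeometric distribution \sep sampling without replacement \sep multinomial distribution \sep normal approximation \sep deficiency \sep cutoff \sep comparison of experiments
\MSC[2020]{Primary: 62B15 Secondary: 62D05, 62E20, 60E05}
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $d,N\in\N$, and consider a population of $N$ objects, of which $M_i\in\N_0$ belong to the $i$-th of $d+1$ categories. Put $p_i\leqdef M_i/N$, $\bb{p}\leqdef(p_1,\dots,p_d)^{\top}$ and $\Sigma_{\bb{p}}\leqdef\mathrm{diag}(\bb{p})-\bb{p}\bb{p}^{\top}$. The set of all possible compositions, and its balanced part for a given $R\ge1$, are
\[
\Theta\leqdef\{\bb{p}\in N^{-1}\N_0^d:\|\bb{p}\|_1\le1\},\qquad
\Theta_R\leqdef\Big\{\bb{p}\in\Theta:\max_{i\le d+1}p_i\le R\min_{i\le d+1}p_i\Big\}.
\]
For $n,m\in\N$ with $n\le N$, we consider the experiments
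\begin{gather*}
\mathscr{P}_n\leqdef\{\mathrm{Hypergeometric}(N,n,\bb{p})\}_{\bb{p}},\\
\mathscr{M}_m\leqdef\{\mathrm{Multinomial}(m,\bb{p})\}_{\bb{p}},\qquad
\mathscr{Q}_m\leqdef\{\mathrm{Normal}_d(m\bb{p},m\Sigma_{\bb{p}})\}_{\bb{p}}.
\end{gather*}
The first two record the category counts in $n$ draws without replacement and in $m$ draws with replacement. The normal law is degenerate when a category is empty. The parameter set is $\Theta$ unless another one is named, and we write
\[
f\leqdef n/N,\qquad D\leqdef\min\{d+1,N\}
\]
for the sampling fraction and the largest possible number of nonempty categories. The deficiency of $\mathscr{E}=\{E_{\bb{p}}\}$ relative to $\mathscr{F}=\{F_{\bb{p}}\}$ is
\[
\delta(\mathscr{E},\mathscr{F})\leqdef\inf_T\sup_{\bb{p}}\|TE_{\bb{p}}-F_{\bb{p}}\|,
\]
where $T$ runs over Markov kernels and $\|P-Q\|\leqdef\sup_A|P(A)-Q(A)|$. When it is small, risk lower bounds for bounded losses pass from $\mathscr{E}$ to $\mathscr{F}$; see Le Cam and Yang \cite{LY}.

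Ouimet \cite{Ouimet22} bounded both deficiencies between $\mathscr{P}_n$ and $\mathscr{Q}_n$ over $\Theta_R$ by $C_R\,d/\sqrt n$, for $n\le3N/4$ and $N\ge n^3/d^2$. He first replaces $\mathscr{P}_n$ by $\mathscr{M}_n$, with an error term involving $n^2/N$, and then applies the multinomial bounds of Carter \cite{Carter} and Ouimet \cite{Ouimet21}. Our goal is to find the cost of removing the restrictions on $R$, $d$ and $N$ from the statement that $\delta(\mathscr{Q}_n,\mathscr{P}_n)$ is small. We measure this cost by the sample size $m$ required for $\delta(\mathscr{Q}_m,\mathscr{P}_n)\to0$, and we treat $\mathscr{M}_m$ at the same time.

There are two natural guesses. Matching the covariances of the sample proportions, which is the usual finite population correction, gives $m\approx n/(1-f)$. If the objects could be told apart, one would discard repetitions, and $m\approx-N\log(1-f)$ draws with replacement would do. Both guesses are of order $n$ when $f\le\gamma<1$. We show that, as soon as $Df^2\to\infty$, the correct answer is of larger order than $N$, and we determine it up to a factor $1+o(1)$. For example, to simulate a sample of half the population one needs
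\[
m\sim\frac{N(\log D)^2}{4\log2},
\]
however slowly $D$ tends to infinity. The reason is that a sample without replacement which contains $k$ objects of a category proves that the category has at least $k$ objects. The other two experiments can only make this very likely, and they must do so for many categories at once.

The closest earlier results compare $\mathscr{P}_n$ and $\mathscr{M}_n$ with no randomization. Stam \cite{Stam} bounded the relative entropy between their laws by
\begin{equation}\label{eq:Stam}
\frac{(D-1)\,n(n-1)}{2(N-1)(N-n+1)},
\end{equation}
and refinements were given by Harremo\"es and Mat\'u\v{s} \cite{HM} and by Johnson et al.\ \cite{JGK}. For $f\le\gamma<1$, this settles the range $Df^2\to0$, and our results concern the opposite one. Wu and Yang \cite{WY} discuss reductions between these sampling models, including the exact simulation of $\mathscr{M}_n$ from $\mathscr{P}_n$, and study the particular problem of counting the nonempty categories. Lower bounds for deficiencies between sampling and Gaussian models were proved by Ray and Schmidt-Hieber \cite{RSH} for density estimation, and by Vuursteen \cite{V} for distributed multinomial data. We know of no earlier determination, even in order of magnitude, of the sample size studied here.

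Several of our tools are borrowed. As in \cite{RSH}, the lower bound compares Bayes risks in a decision problem with many coordinates. In the upper bound, we construct signed kernels and then remove their negative parts, a method developed by Lou et al.\ \cite{LBP}. Asking for unbiasedness only at small integer values of $M_i$ is an idea used in \cite{WY}. The passage to independent normal components follows \cite{Carter}, and splitting an observation by means of a sufficient statistic is the data thinning principle of Dharamshi et al.\ \cite{Dh}. The new ingredients are an obstruction which involves three consecutive category sizes, and a kernel which attains it.

The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

\begin{remark}
Limits are taken along arbitrary sequences of parameters that satisfy the stated assumptions. The letters $c$ and $C$ denote positive constants that may change from line to line. They are universal unless a dependence is indicated. We write $u^{\pm}\leqdef\max\{\pm u,0\}$.
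\end{remark}

\section{Results}\label{sec:results}

In every statement, $\mathscr{E}_m$ is either $\mathscr{Q}_m$ or $\mathscr{M}_m$, and for integers $k\ge2$,
\begin{equation}\label{eq:rho}
\rho_k\leqdef\frac1{k-1}\quad\text{for }\mathscr{Q}_m,\qquad\qquad
\rho_k\leqdef\frac{\log\{k/(k-1)\}}{\log\{(k+1)/k\}}-1\quad\text{for }\mathscr{M}_m.
\end{equation}
The first result is a lower bound that holds for all sample sizes.

\begin{theorem}[Deficiency lower bound]\label{thm:lower}
Let $2\le k\le n\le N$ and $1\le r\le d+1$. Fix a population whose first $r$ categories have $k$ objects each. Assume that the parameter set contains every population of size $N$ which satisfies $|M_i-k|\le1$ for $i\le r$ and agrees with the fixed one for $i>r$. Put
\[
\mu\leqdef r\,\frac{n(n-1)\cdots(n-k+1)}{N(N-1)\cdots(N-k+1)}.
\]
Then, for every $m\in\N$,
\[
\delta(\mathscr{E}_m,\mathscr{P}_n)\ge1-\frac C\mu-Ck\mu\exp\Big(-\frac{c\,\mu}{k^3}\,e^{-\rho_km/N}\Big).
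\]
\end{theorem}

Here $\mu$ is the expected number of those $r$ categories that the sample exhausts in the fixed population. The bound is close to $1$ until $m/N$ reaches about $(\log\mu)/\rho_k$. Optimizing over $k$ leads to the quantity
\begin{equation}\label{eq:tstar}
t^\star=t^\star(D,f)\leqdef\max_{k\ge2}\frac{\log(Df^k)}{\rho_k}.
\end{equation}
The second result shows that there is no other obstruction for a single category, whatever its size.

\begin{theorem}[Simulation of one category]\label{thm:one}
Fix $\gamma,\e\in(0,1)$. Let the real numbers $f\in(0,\gamma]$ and $D\ge1$ vary so that $Df^2\to\infty$, and let $t\ge(1+\e)\,t^\star(D,f)$, with the first choice of $\rho_k$ in \eqref{eq:rho}. Then there are Markov kernels $T$, not depending on $M$, such that
\[
\sup_{M\in\N_0}\big\|T\,\mathrm{Normal}_1(tM,tM)-\mathrm{Binomial}(M,f)\big\|=o(1/D),
\]
and the error is zero for $M=0$. With the second choice of $\rho_k$, the same holds for $\mathrm{Poisson}(tM)$ in place of $\mathrm{Normal}_1(tM,tM)$.
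\end{theorem}

Together, the two theorems give the main result.

\begin{theorem}[Cutoff for the deficiency]\label{thm:cutoff}
Fix $\gamma,\e\in(0,1)$. Assume that $n\le\gamma N$ and $Df^2\to\infty$, and put $m^\star\leqdef N\,t^\star(D,f)$. Then, over the parameter set $\Theta$,
\[
\delta(\mathscr{E}_m,\mathscr{P}_n)\longrightarrow
\begin{cases}
1,&\text{if }m\le(1-\e)\,m^\star,\\
0,&\text{if }m\ge(1+\e)\,m^\star.
\end{cases}
\]
\end{theorem}

The threshold takes a simple form at both ends of the range of sampling fractions.

\begin{corollary}\label{cor:explicit}
Under the assumptions of Theorem~\ref{thm:cutoff}, we have $m^\star/N\to\infty$, and the following holds.
\begin{itemize}
\item[(a)] If $\log(N/n)=o(\log D)$, in particular if $f$ is fixed, then for both $\mathscr{Q}_m$ and $\mathscr{M}_m$,
\[
m^\star\sim\frac{N(\log D)^2}{4\log(N/n)}.
\]
\item[(b)] If $Df^4\le1$, then
\[
m^\star=N\log(Df^2)\quad\text{for }\mathscr{Q}_m,\qquad
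m^\star=\frac{\log(3/2)}{\log(4/3)}\,N\log(Df^2)\quad\text{for }\mathscr{M}_m.
\]
\end{itemize}
\end{corollary}

In case (b), the normal experiment simulates sampling without replacement at a strictly smaller sample size than sampling with replacement does. The next corollary shows that the obstruction is also present on the balanced parameter sets of \cite{Ouimet22}, provided that the categories are small.

\begin{corollary}\label{cor:balanced}
Fix $\e\in(0,1)$ and let $N\to\infty$. Then $\delta(\mathscr{E}_m,\mathscr{P}_n)\to1$ over $\Theta_R$ in each of the following cases.
\begin{itemize}
\item[(a)] $R=3$, $N=2(d+1)$, $n^2/N\to\infty$ and $m\le(1-\e)N\log(n^2/N)$.
\item[(b)] $R>1$ is fixed, $n/N\to f_0\in(0,1)$, $N=k(d+1)$ for an integer $k\sim\log N/\{2\log(1/f_0)\}$, and $m\le(1-\e)N(\log N)^2/\{4\log(1/f_0)\}$.
\end{itemize}
\end{corollary}

By part (a), the scale $n\asymp\sqrt N$ in the multinomial step of \cite{Ouimet22} is the limit of any comparison that is uniform in $d$. This remains true if arbitrary Markov kernels and $\OO(N)$ draws are allowed.

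\begin{remark}
Suppose instead that $n\le\gamma N$ and $Df^2\to0$. Then $\delta(\mathscr{M}_n,\mathscr{P}_n)\to0$ by \eqref{eq:Stam} and Pinsker's inequality. So the required number of draws with replacement jumps from at most $n$ to a larger order than $N$ as $Df^2$ goes from $0$ to $\infty$. We do not treat the boundary case $Df^2\asymp1$, nor the upper bound when $n/N\to1$. Our results also do not bear on the rate $d/\sqrt n$ under the assumptions of \cite{Ouimet22}.
\end{remark}

\section{Proofs}\label{sec:proofs}

We speak of the \emph{normal case} for $\mathscr{Q}_m$ and the \emph{Poisson case} for $\mathscr{M}_m$. Observed vectors are always completed by their $(d+1)$-th component, so that they sum to the sample size. An \emph{observation of exposure $t$} is a variable $Y$ with law $\mathrm{Normal}_1(tM,tM)$ or $\mathrm{Poisson}(tM)$, according to the case. Its density for $M\ge1$ is denoted by $g_M$. In both cases, Bernstein's inequality gives
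\begin{equation}\label{eq:tail}
\PP_M(|Y/t-M|\ge u)\le2\exp\Big(-\frac{tu^2}{2(M+u)}\Big),\qquad u>0.
\end{equation}
For $j\ge1$, put $(q,x_j)\leqdef(2,\sqrt{j(j+1)})$ in the normal case and $(q,x_j)\leqdef(1,1/\log(1+1/j))$ in the Poisson case. A direct computation shows that, for $k\ge2$ and $x=|y|/t$,
\begin{equation}\label{eq:ratio}
\frac{g_k(y)}{g_{k-1}(y)}=\Big(\frac{k-1}k\Big)^{(q-1)/2}e^{t\Lambda_k(x)},\qquad
\Lambda_k(x)\leqdef\frac{(x/x_{k-1})^q-1}q,
\end{equation}
and that $\rho_k=\Lambda_k(x_k)$. Moreover,
\begin{equation}\label{eq:basic}
j+\frac25\le x_j\le j+\frac12,\qquad\frac1k\le\rho_k\le\frac1{k-1},\qquad
\alpha_k\leqdef\Big(\frac{x_k}{x_{k-1}}\Big)^q=1+q\rho_k\in[1,3].
\end{equation}
In the Poisson case, the first claim holds because the logarithmic mean lies between the geometric and arithmetic means. The second holds because $x_j/j$ decreases and $x_j/(j+1)$ increases.

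\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
We may assume that $\mu>1$, and we discard the empty categories, which are known. Put $t\leqdef m/N$ and $s\leqdef3k\mu$. Let $\pi$ be the uniform law of $(M_1,\dots,M_r)$ on $\{k-1,k,k+1\}^r$, the other $M_i$ being fixed, and let $\Xi\leqdef\sum_{i\le r}(M_i-k)$. The law of $\Xi$ is symmetric and unimodal, so
\begin{equation}\label{eq:mode}
\pi(\Xi=0)=\max_j\pi(\Xi=j)\ge\frac1{2r+1}.
\end{equation}
Our prior is $\pi(\,\cdot\mid\Xi=0)$. For $B\subseteq\{1,\dots,r\}$, let $\nu_j\leqdef\#\{i\in B:M_i=j\}$, and call $B$ \emph{good} if
\[
\nu_{k-1}=0,\qquad\nu_k\ge\mu/8,\qquad|B|\le s.
\]
The decision problem is to produce a good set. The deficiency is at least the difference between the best success probabilities in $\mathscr{P}_n$ and in $\mathscr{E}_m$.

\smallskip
\emph{Step 1: the hypergeometric experiment.} Given the counts $\bb{K}$, take $B\leqdef\{i\le r:K_i\ge k\}$. Then $\nu_{k-1}=0$. The probability that $i\in B$ equals $\mu/r$ if $M_i=k$, and is at most $(k+1)\mu/r$ if $M_i=k+1$. Hence $\EE|B|\le s/2$. The multivariate hypergeometric law is negatively associated \cite{JP}, so for each population the variances of $|B|$ and $\nu_k$ are at most their means. If at least $r/4$ of $M_1,\dots,M_r$ equal $k$, then $\EE\nu_k\ge\mu/4$, and Chebyshev's inequality shows that $B$ is good with probability at least $1-C/\mu$. By Hoeffding's inequality and \eqref{eq:mode}, the remaining populations have prior probability at most $(2r+1)e^{-r/72}\le C/r\le C/\mu$.

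\smallskip
\emph{Step 2: an inequality for three consecutive sizes.} We have $\Lambda_k=\rho_k+\alpha_k\Lambda_{k+1}$ identically, so \eqref{eq:ratio} gives
\[
\frac{g_k}{g_{k-1}}\le e^{t\rho_k}\Big(\frac{2g_{k+1}}{g_k}\Big)^{\alpha_k}.
\]
By considering whether or not $g_{k+1}\le96k\,g_k$, we obtain the pointwise bound
\begin{equation}\label{eq:three}
g_k\le\frac{g_{k+1}}{96k}+(192k)^3e^{t\rho_k}g_{k-1}.
\end{equation}
For a data vector $\bb{y}$, let $\pi_{\bb{y}}$ be the probability measure proportional to $\pi(\bb{M})\prod_{i\le r}g_{M_i}(y_i)$. It is a product measure. Fix $B$ with $|B|\le s$, and let $\lambda_j$ be the mean of $\nu_j$ under $\pi_{\bb{y}}$. Since $\lambda_{k+1}\le s$, \eqref{eq:three} implies
\[
\lambda_k\le\mu/32+(192k)^3e^{t\rho_k}\lambda_{k-1}.
\]
If $\lambda_k\le\mu/16$, then $\pi_{\bb{y}}(\nu_k\ge\mu/8)\le e^{-\mu/48}$ by Chernoff's bound. Otherwise $\lambda_{k-1}\ge c\mu k^{-3}e^{-t\rho_k}$, and we use $\pi_{\bb{y}}(\nu_{k-1}=0)\le e^{-\lambda_{k-1}}$. In either event,
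\[
\pi_{\bb{y}}(B\text{ is good})\le\beta\leqdef\exp(-c\mu k^{-3}e^{-t\rho_k}).
\]
Let $\Xi'$ be the part of the sum $\Xi$ that comes from indices outside $B$. Under $\pi_{\bb{y}}$, it is independent of the event that $B$ is good. Since $\{\Xi=0\}\subseteq\{|\Xi'|\le s\}\subseteq\{|\Xi|\le2s\}$, we get
\begin{equation}\label{eq:posterior}
\pi_{\bb{y}}(B\text{ is good},\ \Xi=0)\le\beta\,\pi_{\bb{y}}(|\Xi|\le2s).
\end{equation}
This is trivially true for $|B|>s$ as well.

\smallskip
\emph{Step 3: the experiment $\mathscr{E}_m$.} On the hyperplane $\sum_iy_i=m$, let $\rd\bb{y}$ be Lebesgue or counting measure in all coordinates but one, and put
\[
h_{\bb{M}}(\bb{y})\leqdef\frac{\prod_ig_{M_i}(y_i)}{g_N(m)},\qquad h\leqdef\sum_{\bb{M}}\pi(\bb{M})\,h_{\bb{M}}.
\]
When $\Xi=0$, $h_{\bb{M}}$ is the density of the observation in $\mathscr{E}_m$. In general, its integral is $g_{N+\Xi}(m)/g_N(m)$, which is at most $2$ because $m=tN$ and $N+\Xi\ge N/2$. By \eqref{eq:posterior} and \eqref{eq:mode}, a rule that selects $B$ with probability $T(\bb{y},B)$ succeeds with probability
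\[
\frac1{\pi(\Xi=0)}\int h(\bb{y})\sum_BT(\bb{y},B)\,\pi_{\bb{y}}(B\text{ is good},\ \Xi=0)\,\rd\bb{y}
\le\frac{2\beta\,\pi(|\Xi|\le2s)}{\pi(\Xi=0)}\le2(4s+1)\beta.
\]
Comparison with Step 1 completes the proof.
\end{proof}

For the other proofs, assume that $f\le\gamma$ and $Df^2\to\infty$. Write $b_M(k)\leqdef\binom Mkf^k(1-f)^{M-k}$ and
\[
L\leqdef\log D,\qquad\ell\leqdef\log(1/f),\qquad\tau\leqdef L-2\ell\to\infty,\qquad\kappa\leqdef L/\ell>2.
\]
Then
\begin{equation}\label{eq:orders}
\max\{\tau,\kappa\tau/16\}\le t^\star\le\kappa\tau,\qquad\kappa=2+\tau/\ell=\OO_\gamma(\tau).
\end{equation}
Indeed, $k-1\le1/\rho_k\le k$, and a maximizer in \eqref{eq:tstar} satisfies $k<\kappa$, which gives the upper bound. For the lower bound, take $k=2$, and also $k=\lceil\kappa/2\rceil$ if $\kappa>4$.

Theorem~\ref{thm:one} rests on three lemmas. The first deals with small categories and produces the sharp constant. Its kernel rounds the observation to a size $j$ and normally returns a value below $j$. The value $j$ itself is returned only from a narrow window, placed where the size $j-1$ is very unlikely.

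\begin{lemma}[Small categories]\label{lem:small}
Fix $\gamma,\e\in(0,1)$ and $A\ge1$. Let $J\leqdef\lceil A\kappa\rceil$ and $X\leqdef|Y|/t$, where $Y$ has exposure $t=(1+\e)t^\star$. For large $\tau$, there are functions $S_k\ge0$ with $\sum_{k\ge0}S_k=1$, $S_0(0)=1$, $S_2\le f^2e^t$ and
\[
\max_{0\le M\le J}\sum_{k\ge0}|\EE_MS_k(X)-b_M(k)|=o(1/D).
\]
\end{lemma}

\begin{proof}[\bf Proof]
In this proof, constants may depend on $\gamma$, $\e$ and $A$, and probabilities and expectations refer to $X$. By \eqref{eq:orders}, we have $t^\star/J\ge c\tau$, while $J$ and $t$ are at most polynomial in $\tau$.

\smallskip
\emph{Step 1: cells and windows.} Partition $[0,\infty)$ into
\[
I_0\leqdef\{0\},\quad I_1\leqdef(0,x_1),\quad I_j\leqdef[x_{j-1},x_j)\ \ (2\le j<J),\quad I_J\leqdef[x_{J-1},\infty).
\]
Let $\eta\leqdef\e/100$. For $1\le j\le J$, put
\[
s_j\leqdef\min\{j\sqrt{\ell/t},\ x_j-j-2\eta\},\qquad W_j\leqdef[j+s_j-\eta,\ j+s_j+\eta],\qquad\phi_j\leqdef\frac{\ind_{W_j}}{\PP_j(W_j)}.
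\]
Note that $W_j\subseteq[j-\eta,x_j-\eta]\subseteq I_j$. By \eqref{eq:ratio} and \eqref{eq:basic}, for $2\le i\le J$,
\begin{equation}\label{eq:steps}
\frac{g_{i-1}}{g_i}\le2e^{-t/(3J)}\quad\text{if }x\ge i-\eta,\qquad\quad
\frac{g_i}{g_{i-1}}\le e^{-\eta t/(2J)}\quad\text{if }x\le x_{i-1}-\eta.
\end{equation}
There is thus $\theta=e^{-c\tau}$ such that, for large $\tau$, $0\le M\le J$ and $j\ne M$,
\begin{equation}\label{eq:offdiag}
\PP_M(I_j)\le\theta^{|M-j|},\qquad\EE_M\phi_j\le\theta^{|M-j|}.
\end{equation}
Both left-hand sides vanish for $M=0$. For $M\ge1$, the first bound follows from \eqref{eq:tail}, since $I_j$ is at distance at least $\frac25|M-j|$ from $M$. The second follows by multiplying the bounds \eqref{eq:steps} on $W_j$.

We also have, uniformly in $j$,
\begin{equation}\label{eq:window}
\PP_j(W_j)\ge(1-o(1))\,e^{-ts_j^2/(2j)}\ge(1-o(1))\,f^{j/2}.
\end{equation}
If $s_j\le\eta/2$, this is because $\PP_j(W_j)\to1$ by \eqref{eq:tail}. Otherwise, $W_j$ contains the points $j+u$ with $0<s_j-\eta/2\le u\le s_j-\eta/4$. The corresponding values $y=t(j+u)$ fill an interval of length at least $1$, on which
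\[
g_j(y)\ge c\,(tJ)^{-1/2}e^{-tu^2/(2j)}\ge c\,(tJ)^{-1/2}e^{t\eta^2/(32J)}\,e^{-ts_j^2/(2j)}.
\]
In the Poisson case, this holds for integer $y$ by Stirling's formula and the inequality $(1+v)\log(1+v)-v\le v^2/2$ for $v\ge0$. The factor before the last exponential tends to infinity, and \eqref{eq:window} follows.

\smallskip
\emph{Step 2: an exact signed kernel.} Let $\bb{a}$ belong to the box $\mathcal{A}\leqdef\prod_{j=1}^J[0,\gamma^{-1/4}f^j]$. By \eqref{eq:window}, $a_j\phi_j\le(1+o(1))\gamma^{1/4}$. So the functions
\[
\psi_0\leqdef\ind_{I_0},\qquad\psi_j\leqdef\frac{\ind_{I_j}-a_j\phi_j}{\PP_j(I_j)-a_j}\quad(1\le j\le J)
\]
satisfy $0\le\psi_j\le C\ind_{I_j}$ and $\EE_j\psi_j=1$. After decreasing the constant in $\theta$, we also have $\EE_M\psi_j\le\theta^{|M-j|}$.

Put $\chi_{jk}\leqdef\psi_j$, except that $\chi_{kk}\leqdef\phi_k$ for $k\ge1$. For each $0\le k\le J$, we look for
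\begin{equation}\label{eq:system}
\widetilde S_k=\sum_{j=0}^Ju_{jk}\,\chi_{jk}\qquad\text{with}\qquad\EE_M\widetilde S_k=b_M(k),\quad0\le M\le J.
\end{equation}
The matrix of this linear system is $\mathrm{Id}+\Gamma$, where $\Gamma_{MM}=0$ and $0\le\Gamma_{Mj}\le\theta^{|M-j|}$. Consider the norm $\max_j|u_j|/w_j$ with $w_j\leqdef b_{\max\{j,k\}}(k)$. Since $1-\gamma\le w_{j+1}/w_j\le J$, the operator norm of $\Gamma$ is at most
\[
2\sum_{i\ge1}\Big(\frac{\theta J}{1-\gamma}\Big)^i=o(1).
\]
The right-hand side of the system has norm $1$. Hence there is a unique solution, it is continuous in $\bb{a}$, and
\begin{equation}\label{eq:solution}
|u_{jk}-b_j(k)|\le o(1)\,w_j\qquad\text{uniformly in }j,\ k\text{ and }\bb{a}.
\end{equation}
In particular, $u_{jk}>0$ for $j\ge k$, and $u_{kk}=(1+o(1))f^k$. The map $\bb{a}\mapsto(u_{kk})_{k=1}^J$ therefore sends $\mathcal{A}$ into itself. By Brouwer's theorem, we can choose $\bb{a}$ so that $u_{kk}=a_k$ for all $k\ge1$.

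With this choice, $\sum_k\widetilde S_k-1$ is a linear combination of the $\psi_j$, because $1-\sum_ka_k\phi_k$ is one. Its expectation vanishes for every $M\le J$. The matrix $(\EE_M\psi_j)$ is invertible, being the matrix of the system for $k=0$. Therefore
\[
\sum_{k=0}^J\widetilde S_k=1\quad\text{identically}.
\]
The equations for $M=0$ give $\widetilde S_k(0)=u_{0k}=\ind_{\{k=0\}}$.

\smallskip
\emph{Step 3: the negative part.} Only the coefficients $u_{jk}$ with $k\ge2$ and $j<k$ can be negative. Fix $k\ge2$. The function $U\leqdef\sum_{j\ge k}u_{jk}\chi_{jk}$ is nonnegative and vanishes below $z_k\leqdef k+s_k-\eta$. By \eqref{eq:solution}, $\EE_kU\le2\sum_{j\ge k}w_j\theta^{j-k}\le3f^k$. For $x\ge z_k$ and $1\le M<k$, \eqref{eq:steps} and \eqref{eq:ratio} give
\[
g_M\le g_{k-1}\le2e^{-t\Lambda_k(z_k)}g_k.
\]
So $\EE_MU\le6f^ke^{-t\Lambda_k(z_k)}$ for all $M<k$, the case $M=0$ being trivial. The equations \eqref{eq:system} with $M<k$ read $\sum_{j<k}u_{jk}\EE_M\psi_j=-\EE_MU$. Their matrix is $\mathrm{Id}+o(1)$ as an operator for the maximum norm. Thus
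\begin{equation}\label{eq:negative}
\max_{j<k}|u_{jk}|\le7\exp\{-k\ell-t\Lambda_k(z_k)\}.
\end{equation}

We claim that, for $i=k$ or for $i=3k$,
\begin{equation}\label{eq:exponent}
k\ell+t\Lambda_k(z_k)\ge i\ell+(1-9\eta)\,t\rho_i.
\end{equation}
If $s_k=x_k-k-2\eta$, then $z_k=x_k-3\eta$. The function $\Lambda_k$ is convex and $\Lambda_k'(x_k)=\alpha_k/x_k\le3\rho_k$, so \eqref{eq:exponent} holds with $i=k$. Otherwise $s_k=k\sqrt{\ell/t}\le1/2$, so that $ts_k/k=k\ell/s_k\ge2k\ell$. Since $\rho_{3k}\le1/(2k)$, we then have
\[
t\Lambda_k(z_k)\ge t\Big(\frac{z_k}{x_{k-1}}-1\Big)\ge\frac{t(1/2+s_k-\eta)}k\ge2k\ell+(1-2\eta)\,t\rho_{3k},
\]
and \eqref{eq:exponent} holds with $i=3k$.

Now $(1-9\eta)t\ge(1+\e/2)t^\star$. Also, $i\ell+t^\star\rho_i\ge L$ by the definition of $t^\star$, and $t^\star\rho_i\ge t^\star/(3J)\ge c\tau$. Hence the right-hand side of \eqref{eq:exponent} is at least $L+c\tau$, and \eqref{eq:negative} yields
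\[
\sup_x\sum_k\widetilde S_k^-(x)\le CJe^{-c\tau}/D=o(1/D).
\]
Set $S_k\leqdef\widetilde S_k^+/\sum_j\widetilde S_j^+$ for $k\le J$, and $S_k\leqdef0$ for $k>J$. Since $\sum_k|S_k-\widetilde S_k|=2\sum_k\widetilde S_k^-$, the error bound follows. Finally, \eqref{eq:window} and \eqref{eq:solution} give $S_2\le\widetilde S_2^+\le Cf^2(J^2+e^{t/16})\le f^2e^t$.
\end{proof}

For large categories, rounding no longer identifies $M$. We use instead the unbiased estimator of $b_M(k)$ based on a Poisson variable.

\begin{lemma}[Large categories]\label{lem:large}
Let $f\le\gamma<1$, $\sigma>-\log(1-\gamma)$ and $\bar\sigma\leqdef(1+\sqrt\sigma)^2$. For $y,k\in\N_0$, define
\[
F_y(v)\leqdef\Big(1+\frac{\log(1+v)}\sigma\Big)^y,\qquad T_k(y)\leqdef\frac{f^k}{k!}\,F_y^{(k)}(-f).
\]
\begin{itemize}
\item[(a)] If $Y\sim\mathrm{Poisson}(\sigma M)$, then $\EE T_k(Y)=b_M(k)$. Moreover, $|T_k(y)|\le(C_\gamma f)^ke^{C_\gamma y/\sigma}$.
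\item[(b)] $T_0$ and $T_1$ are nonnegative. If $y\ge k\bar\sigma$, then $T_k(y)\ge0$ and $\sum_{j<k}T_j(y)\le1$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
On the circle $|v+f|=(1-\gamma)/2$, we have $\EE F_Y(v)=(1+v)^M$ and $|F_y(v)|\le e^{C_\gamma y/\sigma}$. Cauchy's formula gives (a).

The signs of $T_0$ and $T_1$ are clear. For the rest of (b), let $k\ge1$ and $y\ge k\bar\sigma$. It suffices to show that $F_y^{(k)}\ge0$ on $[-f,0]$, since the bound on the sum then follows from Taylor's formula for $F_y(0)=1$ around $-f$. In terms of $w\leqdef1+\sigma^{-1}\log(1+v)\in(0,1]$,
\[
\sigma^k(1+v)^kF_y^{(k)}(v)=\prod_{i=0}^{k-1}(\partial_w-\sigma i)\,w^y.
\]
Write $\partial_w-\sigma i=(\partial_w-\sigma k)+\sigma(k-i)$. The right-hand side becomes a nonnegative combination of the numbers $h_j\leqdef(\partial_w-\sigma k)^jw^y$ with $j\le k$. Their exponential generating function is $e^{-\sigma kz}(w+z)^y$, which gives the recurrence of Charlier type
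\[
w\,h_{j+1}=(y-\sigma kw-j)\,h_j-\sigma kj\,h_{j-1},\qquad h_{-1}=0,\quad h_0>0.
\]
Let $\omega\leqdef k\sqrt\sigma$. For $j\le k$, we have $y-\sigma kw-j\ge2\omega$ and $\sigma kj\le\omega^2$. So $h_j\ge\omega h_{j-1}\ge0$ implies $w\,h_{j+1}\ge\omega h_j$, and hence $h_{j+1}\ge\omega h_j$. By induction, all these numbers are nonnegative.
\end{proof}

The last lemma provides independent data with which to choose between the two kernels.

\begin{lemma}[Splitting]\label{lem:split}
Let $0<t_0<t$. There is a Markov kernel, not depending on $M\in\N_0$, which transforms an observation $Y$ of exposure $t$ into an observation $Y_0$ of exposure $t_0$ and an independent $V\sim\mathrm{Poisson}((t-t_0)M/2)$.
\end{lemma}

\begin{proof}[\bf Proof]
In the Poisson case, use thinning. In the normal case, let $(Y_0,V)$ have the desired law. Given $(Y_0,V)$, let $W\sim M\chi^2_{2V}$, with $W=0$ if $V=0$. The variable $Y_0^2/(t_0M)$ is noncentral chi-square with one degree of freedom and noncentrality $t_0M$. By the Poisson mixture representation of that law, $Q\leqdef Y_0^2/t_0+W$ is distributed as $Y^2/t$. For $M\ge1$, the joint density of $(Y_0,V,W)$ is
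\[
M^{-1/2}\exp\{-tM/2-Q/(2M)\}
\]
times a factor free of $M$, because the powers $M^V$ cancel. So $Q$ is sufficient, and we draw $(Y_0,V)$ from its conditional law given $Q=Y^2/t$. Returning $(0,0)$ when $Y=0$ covers $M=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:one}]
Put $t_0\leqdef(1+\e/2)t^\star$ and $\sigma\leqdef\e t^\star/8\to\infty$. By Lemma~\ref{lem:split} and thinning, we may assume that we observe three independent variables: $Y_0$ of exposure $t_0$, and $Y,Z\sim\mathrm{Poisson}(\sigma M)$. Let $A\ge16/(1-\gamma)$ be a constant, to be chosen in terms of $\gamma$ and $\e$, and let $J\leqdef\lceil A\kappa\rceil\ge2A$. Take $S_k=S_k(|Y_0|/t_0)$ from Lemma~\ref{lem:small}, applied with $\e/2$, and $T_k=T_k(Y)$ from Lemma~\ref{lem:large}. Below, $c$ and $C$ depend only on $\gamma$. By \eqref{eq:tail}, the event $G\leqdef\{Z\le\sigma J/2\}$ satisfies
\begin{equation}\label{eq:pilot}
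\PP_M(G)\le2e^{-c\sigma M}\quad(M>J),\qquad\PP_M(G^c)\le2e^{-c\sigma J}\quad(M<J/4).
\end{equation}
We distinguish two cases. In both, the output will be $0$ when $M=0$.

\smallskip
\emph{Case 1: $\ell\le2t^\star$.} On $G$, return $k$ with probability $S_k$. On $G^c$, return each $k$ satisfying $(k+1)\bar\sigma\le Y$ with probability $T_k$, and give the remaining probability to $0$. This is legitimate by Lemma~\ref{lem:large}(b).

Let $M\ge J/4$, $\gamma_1\leqdef(1+\gamma)/2$ and $\gamma_2\leqdef(3+\gamma)/4$. Recall that $\|P-Q\|=\sum_k(P(k)-Q(k))^+$. By unbiasedness, the error of the rule used on $G^c$ is at most
\[
\sum_{k>\gamma_1M}b_M(k)+\sum_{k\le\gamma_1M}\EE_M\big[|T_k|\,\ind_{\{Y<(k+1)\bar\sigma\}}\big].
\]
The relative entropy of $\mathrm{Bernoulli}(\gamma_1)$ with respect to $\mathrm{Bernoulli}(f)$ is at least $c\ell$ for $f\le\gamma$. So Chernoff's bound shows that the first sum is at most $e^{-c\ell M}\le D^{-cA}$. For large $\sigma$, we have $(\gamma_1M+1)\bar\sigma\le\gamma_2\sigma M$. By Lemma~\ref{lem:large}(a) and \eqref{eq:tail}, the second sum is then at most $C^M\,\PP_M(Y\le\gamma_2\sigma M)\le e^{-c\sigma M}$.

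The rule used on $G$ has error $o(1/D)$ for $M\le J$, and $G$ is independent of both rules. In view of \eqref{eq:pilot}, the total error is at most
\[
o(1/D)+D^{-cA}+Ce^{-c\sigma A}
\]
for every $M$. In the present case $L=\tau+2\ell\le5t^\star=40\sigma/\e$, so this is $o(1/D)$ if $A$ is large enough.

\smallskip
\emph{Case 2: $\ell>2t^\star$.} Now $J\le3A$, $f^2e^{2t^\star}\to0$ and $Df^3=e^{\tau-\ell}\to0$. The probabilities in \eqref{eq:pilot} need not be $o(1/D)$, so we use $G$ only to correct the probability of the value $2$. Put $H\leqdef(S_2-T_2)\ind_G$ and
\[
\widetilde T_0\leqdef T_0-H,\qquad\widetilde T_2\leqdef T_2+H,\qquad\widetilde T_k\leqdef T_k\quad(k\ne0,2).
\]
As $f<1/2$ eventually, the Taylor series of $F_Y$ at $-f$ converges absolutely at $0$, and $\sum_k\widetilde T_k=1$. Return $k$ with probability proportional to $\widetilde T_k^+$. The error is at most
\[
|\EE_MH|+\sum_k\EE_M\widetilde T_k^-.
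\]
By independence, $\EE_MH=(\EE_MS_2-b_M(2))\,\PP_M(G)$. This is $o(1/D)$ for $M\le J$. For $M>J$, its absolute value is at most $2f^2(e^{2t^\star}+M^2)e^{-c\sigma M}\le Cf^2e^{2t^\star-c\sigma A}$.

Lemma~\ref{lem:large} gives $T_1\ge0$ and $T_k^-\le(Cf)^k\ind_{\{Y<k\bar\sigma\}}$. Hence the indices $k\ne0,2$ contribute $\OO_\gamma(f^3)=o(1/D)$. Since $2\bar\sigma\le\sigma J/4$ eventually, we also have
\[
\widetilde T_2^-\le Cf^2\,\ind_{G^c\cap\{Y<\sigma J/4\}}.
\]
Next, $\widetilde T_0\ge T_0-Cf^2e^{2t^\star}\ind_G$ and $T_0\ge\max\{0,1-2fY/\sigma\}$. So, eventually,
\[
\widetilde T_0^-\le Cf^2e^{2t^\star}\,\ind_{G\cap\{Y>\sigma J\}}.
\]
For every $M$, each of the two events displayed has probability at most $2e^{-c\sigma J}$. Indeed, apply \eqref{eq:tail} to $Y$ or to $Z$, according to the position of $M$ relative to $3J/8$ for the first event and to $3J/4$ for the second. The total error is therefore at most $o(1/D)+Cf^2e^{2t^\star-c\sigma A}$. Since $f^2=e^\tau/D\le e^{t^\star}/D$ and $\sigma=\e t^\star/8$, this is $o(1/D)$ if $A$ is large enough.
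\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:cutoff}]
Note that $D\ge e^\tau$ and $n\ge n^2/N\ge e^\tau$.

\smallskip
\emph{Below the threshold.} Let $k$ attain the maximum in \eqref{eq:tstar}. By \eqref{eq:basic} and \eqref{eq:orders},
\[
k<\kappa=\OO_\gamma(\tau),\qquad\tau/16\le\rho_kt^\star=\log(Df^k)\le\tau.
\]
Apply Theorem~\ref{thm:lower} with $r=\lfloor D/k\rfloor\le d$, placing the other $N-kr$ objects in category $r+1$. Since $k^2/n\to0$ and $D/k\to\infty$, we have $\mu\sim Df^k/k\to\infty$ and $k\mu\le e^\tau$. If $m\le(1-\e)m^\star$, then
\[
\mu k^{-3}e^{-\rho_km/N}\ge(1-o(1))\,k^{-4}e^{\e\tau/16}.
\]
The lower bound thus tends to $1$.

\smallskip
\emph{Above the threshold.} Let $m\ge(1+\e)m^\star$, so that $m/N\to\infty$. We first produce, with error $o(1)$, independent observations of exposure $(1-o(1))\,m/N$ for the $d+1$ categories. In $\mathscr{M}_m$, keep a random subsample whose size is $\mathrm{Poisson}(m-m^{2/3})$. This size exceeds $m$ with probability $o(1)$.

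In $\mathscr{Q}_m$, let $\bb{Y}$ be the completed observation, let $\bar{\bb{p}}\leqdef(p_1,\dots,p_{d+1})^\top$, and let $\xi\sim\mathrm{Normal}_1(0,1/m)$ be independent of $\bb{Y}$. The vector $\bb{Y}+m\xi\bar{\bb{p}}$ has the required independent components, and we return $(1+\xi)\bb{Y}$ in its place. Given $\xi$, these two vectors are normal with the same mean. Their covariance matrices have rank less than $D$ and differ by the factor $(1+\xi)^2$. Their conditional total variation distance is at most $C\sqrt D\,|\xi|$, by Pinsker's inequality if $|\xi|\le1/2$ and trivially otherwise. The error is therefore at most $C\sqrt{D/m}\to0$.

Next, put $f'\leqdef f(1+n^{-1/3})$, which is eventually at most $(1+\gamma)/2$. A maximizer for $t^\star(D,f')$ is $\OO_\gamma(\tau)$, so
\[
t^\star(D,f')\le t^\star(D,f)+\OO_\gamma(\tau^2n^{-1/3})=t^\star(D,f)+o(1).
\]
Apply Theorem~\ref{thm:one}, with $(1+\gamma)/2$, $\e/2$ and $f'$, to each category separately. At most $D$ categories are nonempty. With total error $o(1)$, we obtain independent $\mathrm{Binomial}(M_i,f')$ variables.

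These are distributed as the category counts of a sample that includes each object independently with probability $f'$. Given its size, such a sample is a simple random sample. By Chebyshev's inequality, its size is at least $n$ with probability $1-o(1)$. In that event, we keep $n$ of its members at random, which requires only the counts. The result has the law $\mathrm{Hypergeometric}(N,n,\bb{p})$. All the errors are uniform over $\Theta$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:explicit}]
We have $m^\star/N\ge\tau\to\infty$ by \eqref{eq:orders}. In (a), $\kappa\to\infty$. The bounds $k-1\le1/\rho_k\le k$ and the choice $k=\lceil\kappa/2\rceil$ give
\[
\ell(\kappa/2-1)^2\le t^\star\le\ell\kappa^2/4=L^2/(4\ell).
\]
In (b), $\kappa\le4$, so only $k=2$ and $k=3$ can give positive terms in \eqref{eq:tstar}. We have $L-2\ell\ge2(L-3\ell)$, and $\rho_2\le2\rho_3$ for both choices in \eqref{eq:rho}. So the maximum is attained at $k=2$.
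\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:balanced}]
Apply Theorem~\ref{thm:lower} with $r=d+1$. The populations that it uses belong to $\Theta_R$ as soon as $(k+1)/(k-1)\le R$. In (a), take $k=2$. Then $\mu\sim n^2/(2N)\to\infty$ and $\rho_2\le1$, so $\mu e^{-\rho_2m/N}\ge c\mu^{\e}$. In (b), we have $k=\OO_{f_0}(\log N)$, $\mu=N^{1/2+o(1)}$ and $e^{\rho_km/N}\le N^{(1-\e)/2+o(1)}$. In both cases, the lower bound tends to $1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Carter}
Carter, A.~V. 2002. Deficiency distance between multinomial and multivariate normal experiments. \emph{Ann. Statist.}, {\bf 30}(3), 708--730.

\bibitem{Dh}
Dharamshi, A., Neufeld, A., Motwani, K., Gao, L.~L., Witten, D., \& Bien, J. 2023. Generalized data thinning using sufficient statistics. arXiv:2303.12931.

\bibitem{HM}
Harremo\"es, P., \& Mat\'u\v{s}, F. 2020. Bounds on the information divergence for hypergeometric distributions. arXiv:2002.03002.

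\bibitem{JP}
Joag-Dev, K., \& Proschan, F. 1983. Negative association of random variables, with applications. \emph{Ann. Statist.}, {\bf 11}(1), 286--295.

\bibitem{JGK}
Johnson, O., Gavalakis, L., \& Kontoyiannis, I. 2024. Relative entropy bounds for sampling with and without replacement. arXiv:2404.06632.

\bibitem{LY}
Le~Cam, L., \& Yang, G.~L. 2000. \emph{Asymptotics in Statistics}. Second edn. Springer-Verlag, New York.

\bibitem{LBP}
Lou, M., Bresler, G., \& Pananjady, A. 2024. Computationally efficient reductions between some statistical models. arXiv:2402.07717.

\bibitem{Ouimet21}
Ouimet, F. 2021. A precise local limit theorem for the multinomial distribution and some applications. \emph{J. Statist. Plann. Inference}, {\bf 215}, 218--233.

\bibitem{Ouimet22}
Ouimet, F. 2021. On the Le Cam distance between multivariate hypergeometric and multivariate normal experiments. arXiv:2107.11565.

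\bibitem{RSH}
Ray, K., \& Schmidt-Hieber, J. 2018. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. \emph{Math. Stat. Learn.}, {\bf 1}(2), 101--170.

\bibitem{Stam}
Stam, A.~J. 1978. Distance between sampling with and without replacement. \emph{Statist. Neerlandica}, {\bf 32}(2), 81--91.

\bibitem{V}
Vuursteen, L. 2024. Optimal private and communication constraint distributed goodness-of-fit testing for discrete distributions in the large sample regime. arXiv:2411.01275.

\bibitem{WY}
Wu, Y., \& Yang, P. 2018. Sample complexity of the distinct elements problem. arXiv:1612.03375.

\end{thebibliography}

\end{document}
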